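\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Complexity of Stochastic Methods That Use One Violated Constraint for Convex Quadratic Problems on the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stochastic Methods That Use One Violated Constraint}
\institute{}
\maketitle

\begin{abstract}
Stochastic mirror descent for problems with several functional constraints keeps its estimate $O(\eps^{-2})$ when a non-productive step uses an arbitrary violated constraint. We ask how far this estimate can be improved when the objective and the $m$ constraints are convex quadratic functions on the unit simplex in $\mathbb{R}^n$, with bounded coefficients and known linear parts. In each iteration a method learns the index of one violated constraint and reads one matrix column. For small $\eps$, $m\ge\eps^{-4/3}$ and $n\ge\min\{m,\eps^{-5/3}\}$, we prove that the optimal number of iterations of a randomized method is $\min\{m\eps^{-1/3},\eps^{-2}\}$, up to logarithmic factors. Thus the order $\eps^{-2}$ becomes optimal at $m=\eps^{-5/3}$. If each iteration supplies the values of all the functions, then $\widetilde O(\sqrt m/\eps)$ iterations suffice, so keeping only one violated index can cost a polynomial factor. All estimates count information and not arithmetic. The matching upper bound is obtained from the minimax theorem.
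\end{abstract}

\section{Introduction}

First-order methods with cheap iterations are the usual tool for convex problems of large dimension. For problems with functional constraints, one of the oldest is the switching scheme of Polyak \cite{polyak}. At a nearly feasible point it makes a productive step, which uses the objective. At any other point it makes a non-productive step, which uses the constraint. Its mirror descent form is due to Nemirovsky and Yudin \cite{ny}, and adaptive stochastic versions were developed in \cite{bayandina,bdgst}.

When there are many constraints, it is expensive to find the largest one. It was proposed in \cite{stonyakin} to use any violated constraint instead. Alkousa \cite{alkousa} carried this modification over to the stochastic setting, with the same estimate $O(\eps^{-2})$, and reported large savings in running time. The estimate is optimal for general Lipschitz functions \cite{ny}. However, the example that motivates the stochastic oracle in \cite{alkousa,bdgst} is much more special. It is a convex quadratic form on the simplex, and its stochastic gradient at $x$ is a matrix column drawn with probabilities $x_1,\dots,x_n$. The general lower bound does not apply to this oracle. We study this example, allowing the constraints to be quadratic too, so that their gradients are sampled in the same way.

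Several neighbouring questions have been studied. Sampling rows and columns solves matrix games in $\widetilde O(\eps^{-2})$ steps \cite{gk}. Without constraints, the Frank--Wolfe method \cite{fw} minimizes a convex quadratic on the simplex with $O(1/\eps)$ columns, and sublinear algorithms for a factored matrix are given in \cite{chw}. Carmon et al.\ \cite{carmon} count evaluations for the maximum of $m$ black-box functions. Their lower bound hides the relevant functions at random indices, a device that we also use. Kornowski and Shamir \cite{ks} prove a deterministic lower bound $\widetilde\Omega(\eps^{-2})$ for an oracle that returns all values and one gradient of about $\eps^{-2}$ linear functions. These results do not measure what is lost when only one violated index is kept. For that oracle we know of no earlier bound in our setting better than $\widetilde O(\eps^{-2})$.

Our main result determines the complexity of this oracle when the constraints are numerous. For small $\eps$, $m\ge\eps^{-4/3}$ and $n\ge\min\{m,\eps^{-5/3}\}$, the optimal number of iterations is
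\[
\widetilde\Theta\big(\min\{m\eps^{-1/3},\ \eps^{-2}\}\big).
\]
Here and below a tilde hides powers of $\ln(mn/\eps)$. The lower bound holds for all randomized methods, even if the oracle always reports the first violated constraint of a fixed list. At $m=n=\lceil\eps^{-5/3}\rceil$ it has order $\eps^{-2}/\ln(1/\eps)$, while $\widetilde O(\eps^{-11/6})$ iterations suffice if all values are supplied.

Section \ref{s:basics} defines the problem and the two oracles, and constructs a gradient estimator. Section \ref{s:values} gives an auxiliary algorithm that uses all values. The lower bound is proved in Section \ref{s:lower} and the matching upper bound in Section \ref{s:upper}.

\section{Problem Statement and Column Sampling Basics}\label{s:basics}

Let $\Delta_n$ be the unit simplex in $\mathbb{R}^n$, with vertices $e_1,\dots,e_n$. We write $i\sim x$ if the index $i$ is drawn with probability $x_i$. Consider the functions
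\begin{equation}\label{e:functions}
g_j(x)=\langle A_jx,x\rangle+\langle b_j,x\rangle,\qquad j=0,\dots,m.
\end{equation}
The matrices $A_j$ are unknown, symmetric and positive semidefinite, with diagonal entries at most $1$. The vectors $b_j$ are known, and $\|b_j\|_\infty\le1$. Since $\sum_ix_i=1$, constant terms are included in $b_j$. We put $f=g_0$ and $g=\max_{1\le j\le m}g_j$, and consider the problem
\begin{equation}\label{e:problem}
f(x)\to\min_{x\in\Delta_n,\ g(x)\le0}.
\end{equation}
It is assumed to be feasible, and $x_*$ denotes a solution. A point $\hat x\in\Delta_n$ is an \emph{$\eps$-solution} if $f(\hat x)-f(x_*)\le\eps$ and $g(\hat x)\le\eps$. Throughout, $0<\eps\le1/2$.

In one \emph{iteration} a method calls an oracle at a point $x\in\Delta_n$ of its choice. It then reads one column of one of the matrices, also of its choice. Computation is free. We consider two oracles.
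\begin{itemize}
\item The \emph{index oracle} returns $0$ if $g(x)\le\eps$, and then $x$ is called productive. Otherwise it returns some $j\ge1$ with $g_j(x)>\eps$. The rule that selects $j$ is arbitrary and may depend on the history.
\item The \emph{value oracle} returns $g_0(x),\dots,g_m(x)$.
\end{itemize}
With column sampling, Algorithm 2 of \cite{alkousa} is a method with the index oracle. Let $N_{\rm ind}$ and $N_{\rm val}$ be the least numbers of iterations with which a randomized method, using the respective oracle, finds an $\eps$-solution with probability at least $2/3$ for every problem \eqref{e:problem} and every selection rule.

Let $A$ be one of the matrices, and put $\|y\|_A=\langle Ay,y\rangle^{1/2}$. Then $\|Ay\|_\infty\le\|y\|_A\le\|y\|_1$. We keep a decomposition $A=B+R$ with $B$ known, starting from $B=0$. An \emph{elimination step} reads a column $Ae_i$, computes the residual column $z=Re_i$, and replaces $B$ by $B+zz^T/z_i$. If $z_i=0$, it leaves $B$ unchanged. This is the partial Cholesky factorization, see \cite{rpchol}.

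\begin{lemma}\label{l:chol}
After any elimination steps, with residual columns $z^1,\dots,z^k$, we have $B,R\succeq0$ and $\sum_s\langle z^s,y\rangle^2\le\|y\|_A^2$ for all $y$. In particular, $\sum_s(z^s_l)^2\le1$ for every coordinate $l$.
\end{lemma}
\begin{proof}
Each step replaces $R$ by a Schur complement, so $R\succeq0$. Also $z_i=R_{ii}\le1$, and $z_i=0$ implies $z=0$. Hence $\sum_sz^s(z^s)^T\preceq B\preceq A$. \qed
\end{proof}

We use the known part $B$ as a control variate, in the spirit of \cite{hutch}. Given $c\in\Delta_n$, start from $B_0=0$ and make $k$ elimination steps with independent indices $i_s\sim c$. Let $B_s$ be the known part after step $s$. We call
\[
v=\frac1k\sum_{s=1}^k(B_{s-1}c+z^s)
\]
a \emph{$k$-estimate} of $Ac$. Its error has order $1/k$, compared with $1/\sqrt k$ for the plain average of columns.

\begin{lemma}\label{l:est}
Let $\xi=v-Ac$ and $\gamma=C_0\ln(2n)/k$, where $C_0\ge2$ is a suitable absolute constant. Then $\|v\|_\infty\le2$, $\E\xi=0$, and for every fixed $y$
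\[
\E\Big[\|\xi\|_\infty^2+\frac{\langle\xi,y\rangle^2}{\|y\|_A^2}\Big]\le\gamma^2,
\]
with the convention $0/0=0$.
\end{lemma}
\begin{proof}
The entries of $B_{s-1}$ and $z^s$ lie in $[-1,1]$. The conditional mean of $z^s$ is $(A-B_{s-1})c$, so $k\xi$ is the final value of the martingale obtained by centering the vectors $z^s$. By Lemma \ref{l:chol}, $\E\langle k\xi,y\rangle^2\le\|y\|_A^2$.

Consider one coordinate of this martingale. Its jumps are at most $2$ in absolute value, and after any stopping time its remaining variance is at most $1$. By Kolmogorov's inequality, it then moves by $2$ or more with probability at most $1/4$. The first such move has size at most $4$. Repeating this argument gives $\mathbb{P}(|k\xi_l|\ge4r)\le4^{-r}$ for $r=1,2,\dots$. A union bound over $l$ yields $\E\|k\xi\|_\infty^2=O(\ln^2(2n))$. \qed
\end{proof}

Let $V_x(y)=\sum_iy_i\ln(y_i/x_i)$ be the Bregman divergence of the entropy setup. If $(x^t)$ is a martingale in $\Delta_n$, then $\E V_{x^t}(x^{t+1})$ equals the expected decrease of entropy in that step. Pinsker's inequality therefore gives
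\begin{equation}\label{e:entropy}
\E\sum_t\|x^{t+1}-x^t\|_1^2\le2\ln n.
\end{equation}

\section{Stochastic Mirror Descent with the Values of All Constraints}\label{s:values}

Algorithm \ref{a:values} serves for comparison, and it is also used at the end of Section \ref{s:upper}. It combines Lemma \ref{l:chol} with a proximal step for saddle problems \cite{nemirovski} and a second-order correction of exponential weights \cite{steinhardt}.

The algorithm minimizes $G=\max_{1\le j\le q}g_j$ over a known nonempty closed convex set $Q\subset\Delta_n$. The functions have the form \eqref{e:functions}, and here the vectors $b_j$ may be arbitrary. We delete the coordinates that vanish on all of $Q$, so that all iterates are positive. Squares, products and exponentials of vectors are taken coordinatewise.

\begin{algorithm}
\caption{Stochastic Mirror Descent with Residual Columns.}\label{a:values}
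\begin{algorithmic}[1]
\REQUIRE $Q$, the number of iterations $N$.
\STATE $\eta:=1/(16\sqrt q)$; $B_j:=0$ for all $j$; $u\in\Delta_n$ and $w\in\Delta_q$ are uniform.
\FOR{$t=1,\dots,N$}
\STATE $h_j(x):=\langle B_jx,x\rangle+\langle b_j,x\rangle$ for all $j$.
\STATE $(x^t,p):=$ the saddle point of $\eta\langle p,h(x)\rangle+V_u(x)-V_w(p)$ on $Q\times\Delta_q$.
\STATE $r_j:=g_j(x^t)-h_j(x^t)$ for all $j$.
\STATE Draw $j\sim p$ and $i\sim x^t$ independently. Make an elimination step with column $i$ of $A_j$, and let $z$ be the residual column.
\STATE $u\propto x^t\exp(-2\eta z-8\eta^2z^2)$, \ $w\propto p\exp(\eta r)$.
\ENDFOR
\ENSURE $\bar x:=\frac1N\sum_tx^t$.
\end{algorithmic}
\end{algorithm}

Let $y$ minimize $G$ on $Q$. Consider one iteration, put $x=x^t$, and let $u^+,w^+$ be the updated weights. Note that $r_j=\langle R_jx,x\rangle\in[0,1]$. The optimality conditions for the saddle point give, for every $j$,
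\[
\eta\big(h_j(x)-\langle p,h(y)\rangle\big)\le V_u(y)-V_x(y)+V_w(e_j)-V_p(e_j).
\]
For $|s|\le1/8$ we have $e^{s-2s^2}\le1+s-s^2$ and $e^s\le1+s+s^2$. Hence
\begin{align*}
V_{u^+}(y)-V_x(y)&\le2\eta\langle z,y-x\rangle+8\eta^2\langle y,z^2\rangle-4\eta^2\langle x,z^2\rangle,\\
V_{w^+}(e_j)-V_p(e_j)&\le\eta\big(\langle p,r\rangle-r_j\big)+\eta^2\langle p,r^2\rangle.
\end{align*}
Adding the three inequalities, we obtain
\begin{equation}\label{e:step}
g_j(x)\le\frac{V_u(y)-V_{u^+}(y)+V_w(e_j)-V_{w^+}(e_j)}{\eta}+8\eta\langle y,z^2\rangle+T,
\end{equation}
where the last term does not depend on $j$:
\[
T=\langle p,h(y)+r\rangle+2\langle z,y-x\rangle+\eta\langle p,r^2\rangle-4\eta\langle x,z^2\rangle.
\]
Given the past, $\E z=\sum_jp_jR_jx$, and by Jensen's inequality
\[
\E\langle x,z^2\rangle=\sum_jp_j\sum_{i,l}x_ix_l(R_j)_{il}^2\ge\langle p,r^2\rangle.
\]
Since $r_j+2\langle R_jx,y-x\rangle\le\langle R_jy,y\rangle$, it follows that $\E T\le\sum_jp_jg_j(y)\le G(y)$.

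By Lemma \ref{l:chol}, the sum of $\langle y,z^2\rangle$ over all iterations is at most $q$. We sum \eqref{e:step}, maximize over $j$ and take expectations. This gives
\begin{equation}\label{e:values}
\E G(\bar x)-\min_QG\le\frac{\eta^{-1}\ln(nq)+8\eta q}{N}\le\frac{16\sqrt q\,\ln(2nq)}{N}.
\end{equation}

To solve \eqref{e:problem}, apply the algorithm to $G_\tau=\max\{f-\tau,g_1,\dots,g_m\}$ on $\Delta_n$, with expected error $\eps/4$. If $\tau\ge f(x_*)$, a run returns a point with $G_\tau\le\eps/2$ with probability at least $1/2$, and one oracle call checks this. Bisect $\tau\in[-1,2]$ down to width $\eps/2$, with $O(\ln(1/\eps))$ runs at each level. This finds an $\eps$-solution with probability at least $2/3$. We have proved the following.

\begin{theorem}\label{t:values}
Algorithm \ref{a:values} satisfies \eqref{e:values}, and for $q=1$ it needs no function values. For all $m$ and $n$, $N_{\rm val}=\widetilde O(\sqrt m/\eps)$.
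\end{theorem}

\section{The Lower Bound for Methods with One Violated Constraint}\label{s:lower}

In this section the oracle returns the smallest violated index. We hide a sign vector of length $D\approx\eps^{-1/3}$ in the last constraints of the list. The oracle reveals these constraints one at a time, and they force the method to move about $D$ times. Each move disturbs about $m$ earlier constraints, which must all be repaired before the oracle looks at the next hidden one. We show that the repairs require about $mD$ bits of information.

Let $\eps$ be sufficiently small and $m\ge1/\eps$. Put
\[
D=\big\lfloor(256\eps)^{-1/3}\big\rfloor,\qquad a=\frac1{8D},\qquad\beta=\frac{3\eps}{2a^2}.
\]
Since $D^3\eps\le1/256$, we have
\begin{equation}\label{e:params}
\beta\le1,\qquad\beta^2a^2D=144D^3\eps^2\le\eps,\qquad\frac{\eps}{a^2}\le\frac1{4D}.
\end{equation}
Let $M$ be the largest power of $2$ not exceeding $\min\{m/7,\,10^{-4}\eps^{-2}/D\}$. Then $M\ge D$. Put $K=\lfloor D/100\rfloor$ and $P=\lfloor M/K\rfloor$.

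\subsection{The Problem}

The coordinates of $x$ are named $w^+,w^-\in\mathbb{R}^D$ and $h^+,h^-\in\mathbb{R}^M$. Their number is at most $4M\le\min\{m,\eps^{-5/3}\}$. If $n$ is larger, the other coordinates are unused. Let $H$ be a Hadamard matrix of order $M$, and define the linear forms
\[
u=\frac{w^++w^-}{2},\qquad y=\frac{w^+-w^-}{2a},\qquad s=\frac12H(h^+-h^-).
\]
Choose the following independently and uniformly:
\[
\sigma\in\{\pm1\}^D,\qquad\omega_1,\dots,\omega_M\in\{\pm1\}^D,
\]
and \emph{cells} $(p_r,t_r)\in\{1,\dots,P\}\times\{1,\dots,D\}$ for $r=1,\dots,K$. The objective is $f=0$. The constraint functions are listed in the following order.
\begin{enumerate}
\item The $4D$ linear functions $\pm(u_t-2a)$ and $\pm ay_t-a$.
\item The $2M$ functions
\[
g_j^\pm(x)=\sum_{t=1}^D(u_t\pm\beta a\,\omega_{jt}y_t)^2-(4+\beta^2)a^2D\mp s_j.
\]
\item $K$ \emph{groups} of $P$ functions each. In group $r$, the function in position $p_r$ is $(u_t-a\sigma_ty_t)^2-a^2$ with $t=t_r$. The other functions equal $-a^2$.
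\end{enumerate}
There are at most $7M\le m$ functions, and we complete the list with zeros. They satisfy the assumptions of Section \ref{s:basics}, and their linear parts do not depend on the random choices.

A column of the matrix of $g_j^\pm$ depends on at most one entry $\omega_{jt}$. A column in group $r$ is zero unless it belongs to position $p_r$ and to one of the coordinates $w^\pm_{t_r}$. Reading such a column is called \emph{hitting} the group.

\smallskip\noindent\textit{Feasibility.}
All constraints hold if $u_t=2a$, $y=\sigma$ and $s_j=6\eps\langle\omega_j,\sigma\rangle$. The corresponding vectors $w^\pm$ are positive and have total mass $1/2$. The vector $s$ is realized by $h^+-h^-=2H^Ts/M$, whose $\ell_1$-norm is at most $2\|s\|_2$. Any remaining mass can be divided equally between $h_1^+$ and $h_1^-$. So the problem is feasible if $\|s\|_2\le1/4$. Since $\E\|s\|_2^2=36\eps^2MD\le0.0036$, this has probability at least $0.94$.

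\smallskip
We say that a point \emph{reaches} group $r$ if all constraints before this group are at most $\eps$ at it. The answer of the oracle shows which groups a query reaches.

\begin{lemma}\label{l:reach}
If $x$ reaches group $r$, then
\[
\Big|\langle\omega_j,y\rangle-\frac{s_j}{6\eps}\Big|\le\frac12\quad\text{for all }j,\qquad
|y_{t_{r'}}-\sigma_{t_{r'}}|\le\frac1{4D}\quad\text{for all }r'<r.
\]
\end{lemma}
\begin{proof}
The linear constraints give $|u_t-2a|\le\eps$ and $|y_t|\le1+\eps/a\le2$. Hence
\[
\sum_tu_t^2\ge4a^2D-\frac\eps2,\qquad\Big|2\beta a\sum_t\omega_{jt}(u_t-2a)y_t\Big|\le\frac\eps2.
\]
Expand the squares in $g_j^\pm$, and use $4\beta a^2=6\eps$ and \eqref{e:params}. We get
\[
\eps\ge g_j^\pm(x)\ge-2\eps\pm\big(6\eps\langle\omega_j,y\rangle-s_j\big),
\]
which is the first claim. For $t=t_{r'}$ we have $u_t-a\sigma_ty_t\le\sqrt{a^2+\eps}\le a+\eps/(2a)$. Therefore $1-\eps/a^2\le\sigma_ty_t\le1+\eps/a$, and \eqref{e:params} gives the second claim. \qed
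\end{proof}

\subsection{The Number of Iterations}

Consider a method with $N$ iterations, where
\begin{equation}\label{e:budget}
N+1\le\frac{MK}{32\log_2(16M)}.
\end{equation}
We run it on the random problem, feasible or not, and regard its output $\hat x$ as query number $N+1$. Call group $r$ \emph{informative} if it is reached, and the first query that reaches it has $\sigma_{t_r}y_{t_r}\le0$. Let $\mathcal{I}$ be the event that at least $K/8$ groups are informative. We show that success makes $\mathcal{I}$ likely, and that \eqref{e:budget} makes it unlikely.

\begin{lemma}\label{l:many}
The probability that $g(\hat x)\le\eps$ and $\mathcal{I}$ fails is at most $0.06+e^{-K/16}$.
\end{lemma}
\begin{proof}
Call group $r$ \emph{spoiled} in each of the following cases:
\begin{enumerate}
\item[(i)] more than $PD/100$ columns are read in it;
\item[(ii)] before it is reached, it is hit by one of the first $\lfloor PD/100\rfloor$ columns read in it;
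\item[(iii)] $t_r=t_{r'}$ for some $r'\ne r$.
\end{enumerate}
Since $PK\ge M/2$, inequality \eqref{e:budget} gives $N\le10^{-4}PKD$. So (i) holds for at most $K/100$ groups. Fix all random choices except $(p_r,t_r)$. Until group $r$ is reached or hit, the run does not depend on this cell, so (ii) has probability at most $1/100$. Case (iii) has probability at most $K/D\le1/100$. By Markov's inequality, more than $K/2$ groups are spoiled with probability at most $0.06$.

Now fix all random choices except $\sigma$. Let the oracle examine the constraints in order. Expose $\sigma_t$ at the first moment when a group with $t_r=t$ is reached or hit. The run depends on $\sigma$ only through the exposed signs. If a sign is exposed because a group is reached, then the query has already been chosen. The group is thus informative with conditional probability at least $1/2$.

If $g(\hat x)\le\eps$, all groups are reached, and each unspoiled group gives an exposure of this kind. By the Azuma--Hoeffding inequality, the probability of at least $K/2$ such exposures with fewer than $K/8$ informative groups is at most $e^{-K/16}$. \qed
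\end{proof}

\begin{lemma}\label{l:few}
$\mathbb{P}(\mathcal{I})\le2^{-MK/32}$.
\end{lemma}
\begin{proof}
Fix $\sigma$, the cells and the random choices of the method. An oracle call has at most $8M$ possible answers, and a column has at most two. So there are at most $(16M)^{N+1}$ transcripts. A transcript determines all queries and the informative groups. By Lemma \ref{l:reach}, if group $r$ is informative, then $t_r\ne t_{r'}$ for all $r'<r$. The informative groups therefore have distinct coordinates $t_r$.

Fix a transcript in $\mathcal{I}$ and an index $j$. We claim that $\omega_j$ is determined by the number $\langle\omega_j,\sigma\rangle$ and by its entries outside the informative coordinates.

Go through the informative groups in decreasing order. For group $r$, take the first query that reaches it. By Lemma \ref{l:reach}, we know
\[
\sum_t\omega_{jt}(\sigma_t-y_t)
\]
to within $1/2$. The coordinates of the groups before $r$ contribute at most $1/4$ in total. Every other term with $t\ne t_r$ is given or has already been recovered. So we know $\omega_{jt_r}(\sigma_{t_r}-y_{t_r})$ to within $3/4$. As $|\sigma_{t_r}-y_{t_r}|\ge1$, this determines $\omega_{jt_r}$ and proves the claim.

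The number $\langle\omega_j,\sigma\rangle$ has $D+1$ possible values. So at most a fraction $(D+1)2^{-K/8}\le2^{-K/16}$ of the vectors $\omega_j$ agree with the transcript. Thus $\mathbb{P}(\mathcal{I})\le(16M)^{N+1}2^{-MK/16}$, and it remains to use \eqref{e:budget}. \qed
\end{proof}

For small $\eps$ the two lemmas give $\mathbb{P}(g(\hat x)\le\eps)\le0.1$. A method that succeeds with probability $2/3$ on every feasible problem would have $\mathbb{P}(g(\hat x)\le\eps)\ge0.94\cdot2/3$. Hence \eqref{e:budget} fails for every such method, and we obtain the following result.

\begin{theorem}\label{t:lower}
There are absolute constants $c_0,\eps_0>0$ such that, for $\eps\le\eps_0$, $m\ge1/\eps$ and $n\ge\min\{m,\eps^{-5/3}\}$,
\[
N_{\rm ind}\ge\frac{c_0\min\{m\eps^{-1/3},\ \eps^{-2}\}}{\ln(1/\eps)}.
\]
This holds even if $f=0$ and the oracle returns the smallest violated index.
\end{theorem}

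\begin{remark}
The same order holds if the oracle also returns the value of the reported constraint, rounded to $O(\ln(1/\eps))$ bits. Only the count of transcripts changes.
\end{remark}

\section{The Matching Upper Bound}\label{s:upper}

A new $k$-estimate after every violation would be too expensive. We therefore keep one approximate gradient for each constraint and renew it rarely. We first suppose that the problem is drawn from a known distribution, and query the conditional mean of $x_*$. The minimax theorem then removes the distribution. This route comes from the analysis of bandit problems \cite{bubeck,russo}.

\subsection{Reduction to a Game}

Put $\alpha=\eps/4$. In the following game, an opponent chooses matrices $A_0,\dots,A_m$, a point $x_*\in\Delta_n$, and a rule that answers each query with an index in $\{0,\dots,m\}$. The method makes queries and reads columns, and each of these counts as one operation. An answer $j$ at $x$ is \emph{valid} if $g_j(x)-g_j(x_*)>\eps/3$. The method wins at the first answer that is not valid.

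We make the set of strategies of the method finite, in two steps. First, queries are taken from a fixed finite $\eps/36$-net of $\Delta_n$ in the $\ell_1$-norm. To query $x$ will mean to query the nearest point of the net. The functions are $3$-Lipschitz, so after a valid answer
\begin{equation}\label{e:valid}
g_j(x)-g_j(x_*)>\alpha.
\end{equation}
Second, let $\delta=\eps/(100n)$. Round the entries of each matrix to the nearest multiple of $\delta$, add $n\delta I$, and divide by $1+2n\delta$. The new matrix is positive semidefinite, has diagonal at most $1$, and belongs to a finite set. Its entries differ from the old ones by at most $\eps/25$, and each of its columns is computed from the corresponding old column. The game is played with these rounded matrices.

Suppose that, against every finitely supported distribution of the opponent's choices, some strategy wins within $N$ operations with probability at least $0.9$. There are finitely many deterministic strategies with $N$ operations. Hence the opponent has only finitely many choices with different vectors of outcomes. By the minimax theorem, one randomized strategy wins with probability at least $0.9$ against every choice. This strategy need not be told when it has won: it can continue as if all answers were valid.

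Run this strategy on problem \eqref{e:problem} with the index oracle. Every answer $j\ge1$ is valid, because $g_j(x)>\eps$ and $g_j(x_*)\le0$ before rounding. So a win means that some productive point satisfies
\[
f(x)-f(x_*)\le\eps/3+2\eps/25\le\eps/2.
\]
Let $Q$ be the convex hull of all productive points. Then $g\le\eps$ on $Q$. By Theorem \ref{t:values} with $q=1$, $O(\ln(2n)/\eps)$ columns suffice to minimize $f$ on $Q$ with expected error $\eps/20$. By Markov's inequality, we obtain an $\eps$-solution with probability at least $0.8$. Therefore
\begin{equation}\label{e:reduction}
N_{\rm ind}\le N+O(\ln(2n)/\eps).
\end{equation}
It remains to win quickly against a known distribution.

\subsection{A Martingale Lemma}

Suppose that the conditional mean of a random variable jumps by an amount comparable with the uncertainty that remains. The next lemma shows that this cannot happen often. Its proof uses the truncation argument for the martingale square function, see \cite{burkholder}.

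\begin{lemma}\label{l:jumps}
Let $\theta$ be a random variable with $|\theta|\le5$, let $(\mathcal{F}_t)$ be a filtration, and let $\Lambda\ge1$. Put $\theta_t=\E[\theta\mid\mathcal{F}_t]$ and $d_t=\theta_t-\theta_{t-1}$. The expected number of times $t$ at which
\[
d_t\ge\alpha/2\qquad\text{and}\qquad\E\big[\,|\theta-\theta_{t-1}|\ \big|\ \mathcal{F}_t\big]\le\Lambda d_t
\]
is at most $34\Lambda^2\log_2(40/\alpha)$.
\end{lemma}
\begin{proof}
The interval $[\alpha/2,10]$ is covered by at most $\log_2(40/\alpha)$ intervals $[s,2s)$. Fix one of them, count only the times with $d_t\in[s,2s)$, and put $h=2\Lambda s$.

Let $\tau$ be the first counted time, and condition on $\mathcal{F}_\tau$. Put $\mu=\theta_{\tau-1}$. The nonnegative martingale $Z_t=\E[\,|\theta-\mu|\mid\mathcal{F}_t]$, $t\ge\tau$, starts at a value at most $h$. Let $\rho$ be the first time with $Z_t>2h$. Then $\rho<\infty$ with probability at most $1/2$, and $|\theta_t-\mu|\le2h$ for $\tau\le t<\rho$.

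Let $\varphi(u)=u^2$ for $|u|\le2h$, and $\varphi(u)=4h|u|-4h^2$ otherwise. This function is convex and differentiable, and $0\le\varphi(u)\le4h|u|$. For $t>\tau$ the terms
\[
\varphi(\theta_t-\mu)-\varphi(\theta_{t-1}-\mu)-\varphi'(\theta_{t-1}-\mu)\,d_t
\]
are nonnegative, and they equal $d_t^2$ if $t<\rho$. Their expected sum is at most $\E\varphi(\theta-\mu)\le4h^2$. So the expected number of counted times in $[\tau,\rho)$ is at most $1+4h^2/s^2\le17\Lambda^2$.

Start again from the first counted time $t\ge\rho$. Each new start occurs with conditional probability at most $1/2$, so the total is at most $34\Lambda^2$. \qed
\end{proof}

\subsection{The Strategy and Its Cost}

Fix a finitely supported distribution of the opponent's choices and an integer $1\le k\le\alpha^{-1/2}$. Let $\gamma$ be as in Lemma \ref{l:est}, and put $\lambda=\gamma/\sqrt\alpha$. Then $\lambda\ge1$.

For each $j$ the strategy keeps a point $c_j\in\Delta_n$, initially $e_1$, and a $k$-estimate $v_j$ of $A_jc_j$. The period during which one such estimate is kept is called a \emph{phase}.

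In each round the strategy queries $x$, the conditional mean of $x_*$ given the history. Suppose that the answer $j$ is valid. We drop the index $j$ and write $\E'$ for the expectation given the history, this answer and its validity. Put
\[
\Gamma=\langle2Ax+b,x-x_*\rangle=g_j(x)-g_j(x_*)+\|x-x_*\|_A^2,\qquad S=\E'\Gamma.
\]
By \eqref{e:valid},
\begin{equation}\label{e:S}
\Gamma>0,\qquad S\ge\alpha+\E'\|x-x_*\|_A^2.
\end{equation}
The curvature term in \eqref{e:S} will compensate for the errors of the stored gradient. With $\xi=v-Ac$, define also
\[
\widetilde\Gamma=\langle2v+b,x-x_*\rangle,\qquad U=\alpha+\E'\|c-x_*\|_A^2,
\]
\[
W=\E'\Big[\|\xi\|_\infty^2+\frac{\langle\xi,c-x_*\rangle^2}{\|c-x_*\|_A^2}\Big].
\]
The strategy knows the distribution, so it can compute all these conditional expectations. It acts according to Algorithm \ref{a:game}.

\begin{algorithm}
\caption{The Response to a Valid Answer.}\label{a:game}
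\begin{algorithmic}[1]
\IF{$U>2S$}
\STATE Case 1: put $c:=x$ and replace $v$ by a new $k$-estimate of $Ac$.
\ELSIF{$W>2\gamma^2$}
\STATE Case 2: keep $c$ and replace $v$ by a new $k$-estimate of $Ac$.
\ELSIF{$\E'\widetilde\Gamma\ge S/2$ and $\E'|\widetilde\Gamma|\le32\lambda S$}
\STATE Case 3: read no columns.
\ELSE
\STATE Case 4: compute a $k$-estimate $w$ of $Ax$, and keep $c$ and $v$.
\ENDIF
\end{algorithmic}
\end{algorithm}

We bound the expected number of rounds in each case. The bounds are uniform over any finite truncation of the game, so we may assume that all counts are bounded.

\smallskip\noindent\textit{Case 1.}
Fix $j$ and consider the process
\[
\log_2\big(\alpha+\E[\,\|c_j-x_*\|_{A_j}^2\mid\text{history}\,]\big).
\]
It stays between $\log_2\alpha$ and $\log_25$. By Jensen's inequality it is a supermartingale while $c_j$ is unchanged. By \eqref{e:S}, each change of $c_j$ decreases it by more than $1$. So the expected number of rounds of Case 1 with index $j$ is at most $\log_2(5/\alpha)$.

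\smallskip\noindent\textit{Case 2.}
For a given phase, $W$ is the current value of a nonnegative martingale. Just before the estimate is sampled, its value is at most $\gamma^2$, by Lemma \ref{l:est}. So the phase ends by Case 2 with conditional probability at most $1/2$. If $F$ is the expected total number of phases, then $F\le(m+1)\log_2(10/\alpha)+F/2$. Thus
\begin{equation}\label{e:phases}
F\le2(m+1)\log_2(10/\alpha).
\end{equation}

\smallskip\noindent\textit{Case 3.}
Condition on the history at the start of a phase, and put $\theta=-\langle2v+b,x_*\rangle$. Then $|\theta|\le5$. Before a query, the conditional mean of $\theta$ is $\theta_{t-1}=-\langle2v+b,x\rangle$, so $\theta-\theta_{t-1}=\widetilde\Gamma$. Every round of Case 3 in this phase therefore satisfies the conditions of Lemma \ref{l:jumps} with $\Lambda=64\lambda$. Over all phases, the expected number of such rounds is $O(F\lambda^2\ln(1/\alpha))$.

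\smallskip\noindent\textit{Case 4.}
We show that such a round moves the conditional mean of $x_*$ substantially. Let $x^+$ be that mean at the end of the round. Put $\zeta=w-Ax$ and
\[
d=w-v=A(x-c)+\zeta-\xi.
\]
The vector $d$ is known at the end of the round. We have
\begin{equation}\label{e:split}
\widetilde\Gamma=\Gamma-2\langle d,x-x^+\rangle-2\langle d,x^+-x_*\rangle+2\langle\zeta,x-x_*\rangle,
\end{equation}
and the last two terms have mean zero under $\E'$.

Since $U\le2S$, the root mean squares of $\|x-x_*\|_A$, $\|c-x_*\|_A$ and $\|x-c\|_A$ under $\E'$ are at most $\sqrt S$, $\sqrt{2S}$ and $\frac52\sqrt S$, respectively. Also $\gamma\sqrt S\le\lambda S$, because $S\ge\alpha$. We use the Cauchy--Schwarz inequality, Lemma \ref{l:est} for $\zeta$, and $W\le2\gamma^2$ for $\xi$. This gives
\[
\E'|\langle\zeta,x-x_*\rangle|\le\lambda S,\qquad
\E'|\langle d,c-x_*\rangle|\le\Big(\tfrac52\sqrt S+\gamma+\sqrt2\gamma\Big)\sqrt{2S}\le7\lambda S.
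\]
The variable $\langle d,x^+-x_*\rangle$ equals $\langle d,c-x_*\rangle$ minus its conditional mean at the end of the round. Hence $\E'|\langle d,x^+-x_*\rangle|\le14\lambda S$.

If $\E'|\langle d,x-x^+\rangle|$ were at most $S/4$, then \eqref{e:split} and $\Gamma>0$ would give
\[
\E'\widetilde\Gamma\ge S/2,\qquad\E'|\widetilde\Gamma|\le S+S/2+28\lambda S+2\lambda S\le32\lambda S,
\]
and the round would belong to Case 3. So $\E'|\langle d,x-x^+\rangle|>S/4$. On the other hand,
\[
\big(\E'\|d\|_\infty^2\big)^{1/2}\le\tfrac52\sqrt S+\gamma+\sqrt2\gamma\le5\lambda\sqrt S.
\]
By the Cauchy--Schwarz inequality,
\[
\E'\|x-x^+\|_1^2\ge\frac{S}{400\lambda^2}\ge\frac{\alpha}{400\lambda^2}.
\]
The conditional means of $x_*$ form a martingale in $\Delta_n$. By \eqref{e:entropy}, the expected number of rounds of Case 4 is at most $800\lambda^2\alpha^{-1}\ln n$.

\smallskip\noindent\textit{The total cost.}
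Each phase and each round of Case 4 costs $k$ columns, and each round costs one query. Put $L=\ln(2n/\eps)$. By \eqref{e:phases} and the bounds above, the expected number of operations is
\[
O\Big(L^4\Big(mk+\frac{m}{k^2\eps}+\frac1{k\eps^2}\Big)\Big).
\]
For $m\ge1/\eps$ we may take $k=\big\lceil\max\{\eps^{-1/3},\,1/(\eps\sqrt m)\}\big\rceil\le\alpha^{-1/2}$. The bound then becomes $O\big(L^4(m\eps^{-1/3}+\sqrt m/\eps)\big)$.

A simpler strategy recovers the classical order. After every valid answer it reads one column $i\sim x$ of $A$. Then
\[
\alpha\le S=\E'\langle2Ae_i+b,x-x^+\rangle\le3\,\E'\|x-x^+\|_1.
\]
By \eqref{e:entropy}, the expected number of valid answers is at most $18\alpha^{-2}\ln n$.

We choose the better of the two strategies. By Markov's inequality, it wins with probability at least $0.9$ within ten times the bound on its expected cost. Together with \eqref{e:reduction}, this proves the following result.

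\begin{theorem}\label{t:upper}
There is an absolute constant $C$ such that, for all $n$, $\eps\le1/2$ and $m\ge1/\eps$,
\[
N_{\rm ind}\le C\ln^4(2n/\eps)\,\min\Big\{\frac{m}{\eps^{1/3}}+\frac{\sqrt m}{\eps},\ \frac1{\eps^2}\Big\}.
\]
\end{theorem}

For $m\ge\eps^{-4/3}$ we have $\sqrt m/\eps\le m\eps^{-1/3}$, so Theorems \ref{t:lower} and \ref{t:upper} match.

\begin{corollary}
If $\eps\le\eps_0$, $m\ge\eps^{-4/3}$ and $n\ge\min\{m,\eps^{-5/3}\}$, then
\[
N_{\rm ind}=\widetilde\Theta\big(\min\{m\eps^{-1/3},\ \eps^{-2}\}\big).
\]
For $m=n=\lceil\eps^{-5/3}\rceil$, Theorem \ref{t:values} gives $N_{\rm ind}/N_{\rm val}=\widetilde\Omega(\eps^{-1/6})$.
\end{corollary}

\begin{remark}
In \cite{alkousa} the goal is an expected $\eps$-solution: $g(\hat x)\le\eps$ surely, and $\E f(\hat x)-f(x_*)\le\eps$. Under the assumptions of the corollary, the optimal expected number of iterations for this goal has the same order. The lower bound follows by stopping the method after three times its expected number of iterations. For the upper bound, repeat the game $O(\ln(1/\eps))$ times, and further if no productive point has appeared. Then minimize $f$ over the convex hull of all productive points.
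\end{remark}

\section{Conclusions}

We studied methods that learn one violated index and read one matrix column per iteration, for convex quadratic problems on the simplex. For small $\eps$, $m\ge\eps^{-4/3}$ and $n\ge\min\{m,\eps^{-5/3}\}$, their complexity is $\min\{m\eps^{-1/3},\eps^{-2}\}$ up to logarithmic factors. In this range the estimate $O(\eps^{-2})$ of \cite{alkousa} is optimal up to such factors when $m\ge\eps^{-5/3}$, and it can be improved when $m$ is polynomially smaller. Discarding the constraint values can multiply the optimal number of iterations by $\widetilde\Omega(\eps^{-1/6})$. This does not contradict the savings in time reported in \cite{alkousa}, because one violated index can be much cheaper to obtain than all values.

The method of Theorem \ref{t:upper} is not computationally efficient, and it would be useful to find an efficient one with the same estimate. We have not determined the complexity for $m<\eps^{-4/3}$, or for an oracle that returns only the index of the most violated constraint.

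\end{document}
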